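# Limits of Tangent-Transform Variational Inference for Sparse Dynamic Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured mean-field variational inference for binary dynamic networks under Gaussian random walk priors. Zhao et al. (2024) proved that the optimizer of the exact evidence lower bound is nearly minimax for dense networks. Their algorithm optimizes a different objective, in which the logistic likelihood is replaced by its tangent transform. We determine the exact worst-case rate of the optimizer of this objective. The optimal rate survives in dense networks, but at edge density $\rho$ the squared error is inflated by a factor as large as $\{\rho\log(e/\rho)\}^{-1/3}$. A polynomial loss remains for every choice of the transition variance, including data-dependent choices. For example, take $T$ snapshots of $n$ nodes with expected degrees of order one and Lipschitz trajectories. Throughout the range $\log n\ll T\lesssim\sqrt{n/\log n}$, the exact objective is consistent and the tangent objective is not. Finally, pooling adjacent snapshots reduces the loss to a factor $\log^{2/3}(e/\rho)$ while keeping closed-form updates, and no prior in a broad class removes this factor.

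## 1. Introduction

Latent space models (Hoff et al., 2002) explain the edges of a network through unobserved positions of its nodes. In their dynamic versions (Sarkar and Moore, 2005; Sewell and Chen, 2015) the positions move slowly, so that information can be shared between snapshots. This matters most when each snapshot is sparse. In dynamic block models, for instance, temporal smoothness permits consistent estimation even at bounded degree (Keriven and Vaiter, 2022).

Consider $n$ nodes observed at $T$ times, and index the $M=n(n-1)T$ possible edges by $e=(i,j,t)$ with $i\ne j$. Given positions $\mathcal X=(x_{it})$ in $\mathbb R^d$ and an intercept $\beta$, the observations are independent with

$$Y_e\sim\text{Bernoulli}\big[1/\{1+\exp(-\eta_e)\}\big],\qquad \eta_e=\beta+x_{it}'x_{jt}.\tag{1}$$

Given the scales $\sigma_0$ and $\boldsymbol\tau=(\tau_{it})$, the trajectories are a priori independent Gaussian random walks,

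$$x_{i1}\sim\mathcal N(0,\sigma_0^2I_d),\qquad x_{it}-x_{i(t-1)}\sim\mathcal N(0,\tau_{it}^2I_d),\quad t=2,\dots,T.\tag{2}$$

Zhao et al. (2024) put a Gamma prior on a common or nodewise transition variance and approximate the fractional posterior by a structured mean-field (SMF) distribution, which is independent across nodes but not across times. For dense networks, they show that the optimizer of the evidence lower bound (ELBO) adaptively attains the minimax rate up to a logarithm. They leave sparse networks open.

For binary data, their algorithm obtains closed-form updates from the tangent transform of Jaakkola and Jordan (2000). This is equivalent to mean-field inference under Pólya–gamma augmentation (Durante and Rigon, 2019), which Loyal and Chen (2023) and Loyal (2024) use for related models. The risk bounds of Zhao et al. (2024) and Loyal (2024) concern the exact ELBO and dense networks. The algorithms use the tangent objective and are applied to sparse data such as the Enron emails.

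The existing risk theory for the tangent transform is positive: it gives near-parametric rates in regression models (Ghosh et al., 2022; Roy et al., 2025). Several defects are also known. The transform understates posterior variances (Komodromos et al., 2024) and can bias an estimated prior variance toward zero (Marlin et al., 2011). For rare events, the curvature mismatch used below also slows the Pólya–gamma sampler (Johndrow et al., 2019). More generally, a loose ELBO distorts learned parameters (Wang and Titterington, 2004; Turner and Sahani, 2011; Harvey et al., 2026). To our knowledge, the transform has not been shown to change the rate of convergence of the point estimate.

The following heuristic explains why it does. A snapshot carries information of order $D=n\rho$ about a position, whereas the tangent bound has curvature of order $N=n/\log(e/\rho)$. The variational trajectories are therefore confined to a tube that is much too narrow. Confining a walk with small steps $\tau$ costs about $\tau\sqrt N$ per node and time, and making it follow a path with steps $\delta$ costs $\delta^2/\tau^2$. The sum is at least $(N\delta^2)^{1/3}$. Ignoring an oscillation of amplitude $h$ costs only $Dh^2$, so the objective ignores motion that the data resolve easily.

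Our contributions are as follows.

1. We find matching upper and lower bounds for the tangent objective under the priors of Zhao et al. (2024), with an unknown intercept (Theorem 3). Their rate extends to this objective in dense networks and fails in sparse ones.
2. We construct one truth on which all values of the transition variance fail simultaneously (Theorem 4). No hyperprior or tuning rule for that variance restores the minimax rate.
3. We show that pooling snapshots restores the minimax rate up to a factor $\log^{2/3}(e/\rho)$, and that this factor is sharp (Theorem 5).

The table gives the rates for $\rho=1/n$, $\delta=1/T$ and $\log^3n\le T\le n$.

| Procedure | Order of the worst-case squared error |
|---|---|
| Exact ELBO (minimax) | $T^{-2/3}$ |
| Tangent objective, Gamma prior | $\min[\{n/(T^2\log n)\}^{1/3},1]$ |
| Tangent objective, any common transition variance | at least $\min[\{n/(T^2\log n)\}^{2/5},1]$ |
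| Tangent objective, pooled snapshots | $(\log n/T)^{2/3}$ |

**Notation.** We write $\mathbf E$ for expectation over the data, $E_q$ for expectation under $q$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on quantities declared fixed. All bounds are for sufficiently large $n$ and $T$.

## 2. Risk of the Tangent Transform in Dynamic Latent Space Models

### 2.1 Modeling Framework

The data follow (1) with true log-odds $\eta^*$, intercept $\beta^*=\log\rho$, and positions $\mathcal X^*$ in

$$\Theta(\delta)=\{\mathcal X:\ \|x_{it}\|\le1,\ \|x_{it}-x_{i(t-1)}\|\le\delta\ \text{ for all } i,t\}.$$

These are the boundedness and homogeneity conditions of Zhao et al. (2024), whose smoothness parameter is $L\asymp nT\delta$. Set

$$D=n\rho,\qquad \lambda=\log(e/\rho),\qquad N=n/\lambda,\qquad r=\frac{\log(nT)}{DT}.$$

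Expected degrees are of order $D$, and $D\le N$. The remainder $r$ is the rate for static positions, up to a logarithm. The dimension $d$ is fixed, and for a fixed $A$ we assume

$$n,T\to\infty,\qquad n^{-A}\le\rho\le1,\qquad 0<\delta\le1,\qquad D\delta^2\le1.$$

The last condition is the range in which sharing information across time can help.

The intercept has a normal prior and $\sigma_0^2$ an inverse-gamma prior, independent of each other and of $\boldsymbol\tau$. For $\boldsymbol\tau$ we first consider the two priors of Zhao et al. (2024):

- **(P1)** $\tau_{it}=\tau$, where $\tau^2$ has a Gamma distribution;
- **(P2)** $\tau_{it}=\tau_i$, where the $\tau_i^2$ are i.i.d. with a Gamma distribution.

All hyperparameters are fixed, as is the fractional power $\alpha\in(0,1)$. The joint prior is denoted by $p$.

**Tangent objective.** Let $\mathcal Q$ consist of the distributions $q(\beta)q(\sigma_0)q(\boldsymbol\tau)\prod_iq_i(x_{i\cdot})$ in which $q(\beta)$ and the $q_i$ are Gaussian, possibly degenerate. Let $\mu_{it}$ and $\Sigma_{it}$ be the mean and covariance of $x_{it}$. The mean and variance of $\eta_e$ are

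$$m_e=E_q\beta+\mu_{it}'\mu_{jt},\qquad v_e=\mathrm{Var}_q\beta+\mu_{jt}'\Sigma_{it}\mu_{jt}+\mu_{it}'\Sigma_{jt}\mu_{it}+\mathrm{tr}(\Sigma_{it}\Sigma_{jt}).\tag{3}$$

The log-likelihood of an edge is $(Y_e-\frac12)\eta_e-g(\eta_e^2)$, where $g(u)=\log\{2\cosh(\sqrt u/2)\}$. The function $g$ is concave, with $g'(\xi^2)=\tanh(\xi/2)/(4\xi)\asymp1/(1+\xi)$ for $\xi\ge0$. The tangent transform replaces $g$ by its tangent line at $\xi_e^2$, and the best choice is $\xi_e^2=m_e^2+v_e$.

Let $\Lambda(\eta)$ be the log-likelihood ratio of $\eta$ to $\eta^*$, and let $G_e=g(E_q\eta_e^2)-E_qg(\eta_e^2)\ge0$. Up to a term free of $q$, the algorithm in Section 3.4 of Zhao et al. (2024) is a descent method for

$$F(q)=-\alpha E_q\Lambda(\eta)+\alpha\sum_eG_e+\mathrm{KL}(q\|p).\tag{4}$$

Equivalently,

$$F(q)=-\alpha\Lambda(m)+\alpha\sum_e\{g(m_e^2+v_e)-g(m_e^2)\}+\mathrm{KL}(q\|p).\tag{5}$$

Restricting to Gaussian factors loses nothing. By (3) and (5), replacing $q(\beta)$ or $q_i$ by the Gaussian with the same mean and covariance cannot increase $F$. Deleting $\sum_eG_e$ from (4) gives the *exact objective*.

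A *solution* is a measurable choice of $\hat q\in\mathcal Q$ whose objective value is within 1 of the infimum. Its estimate of the log-odds is $\hat m$. We use the losses

$$\mathcal L(m)=\frac1M\sum_e(m_e-\eta_e^*)^2,\qquad \mathcal L_1(m)=\frac1M\sum_e\min\{(m_e-\eta_e^*)^2,1\}.$$

Zhao et al. (2024) bound $\mathcal L$ after restricting the prior to a bounded set. Truncating the loss lets us keep the unrestricted prior that the algorithm uses. Lower bounds for $\mathcal L_1$ also hold for $\mathcal L$. Clipping $m$ to $[\beta^*-1,\beta^*+1]$ gives $\mathcal L\le4\mathcal L_1$, so the two losses have the same minimax rate.

The following benchmark is a routine sparse analogue of the results of Zhao et al. (2024). We include it for comparison.

**Proposition 1 (Benchmark).** *Let $\epsilon_0^2=\min\{(\delta/D)^{2/3},1\}$. Under (P1) or (P2), solutions of the exact objective satisfy $\sup_{\Theta(\delta)}\mathbf E\mathcal L_1(\hat m)\lesssim\epsilon_0^2+r$. If $\epsilon_0^2\ge1/(DT)$, every estimator has worst-case risk $\gtrsim\epsilon_0^2$.*

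### 2.2 The Cost of Tracking

The lower bounds for the tangent objective all use two communities whose separation oscillates. For $0<h\le a\le1/2$, an integer $1\le\ell\le T/2$ and a unit vector $w$, let

$$x_{it}^*=\pm a_tw,\qquad a_t=a+\frac h\ell\,\mathrm{dist}(t,2\ell\mathbb Z),\tag{6}$$

with the plus sign for $i\le n/2$. This truth belongs to $\Theta(h/\ell)$. Define

$$J(q)=\sum_eG_e+\mathrm{KL}(q\|p),\qquad \omega(\tau)=\frac{h^2}{\ell^2\tau^2}+\log(1+\tau a\sqrt N).$$

**Lemma 2 (Cost of tracking).** *There is $c_0\in(0,1)$, depending only on $d$, such that the following holds. Let the truth be (6), let $\log\rho\le-3$, and let $q\in\mathcal Q$ satisfy $\mathcal L_1(m)\le c_0a^2h^2$.*

*(a) For every prior on $\boldsymbol\tau$, we have $J(q)\gtrsim nT\ell^{-1}\log(1+N\ell a^2h^2)$.*

*(b) If all $\tau_{it}$ equal a given $\tau>0$, then $J(q)\ge c\,nT\omega(\tau)-Cn$. Under (P1) or (P2), the same holds with $\inf\omega$ in place of $\omega(\tau)$. Moreover,*

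$$\inf\omega\ge\log\{1+(Na^2h^2/\ell^2)^{1/3}\}.$$

The lemma is deterministic and assumes no bound on the fitted positions or intercept. We apply it by exhibiting an inaccurate member of $\mathcal Q$ whose objective value is lower than that of every accurate one. This parallels the use of prior mass in the posterior lower bounds of Castillo (2008).

### 2.3 Exact Rate under Gamma Priors

**Theorem 3 (Exact rate of the tangent objective).** *Let*

$$\epsilon_1^2=\min\left[\frac{\log\{1+(N\delta^2)^{1/3}\}}{D},\ \delta^2T^2,\ 1\right].$$

*Under (P1) or (P2), every solution satisfies*

$$\sup_{\mathcal X^*\in\Theta(\delta)}\mathbf E\mathcal L_1(\hat m)\lesssim\epsilon_1^2+r.$$

*If $\rho\to0$ and $r=o(\epsilon_1^2)$, there is $\mathcal X^*\in\Theta(\delta)$ such that, with probability tending to one, every solution satisfies $\mathcal L_1(\hat m)\gtrsim\epsilon_1^2$.*

For $\rho=1$, the upper bound is $O\{L^{2/3}n^{-4/3}T^{-2/3}+\log(nT)/(nT)\}$, which is the rate of Zhao et al. (2024). When $N\delta^2\le1$ and the first term attains the minimum,

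$$\epsilon_1^2\asymp(\rho\lambda)^{-1/3}\epsilon_0^2 .$$

When $N\delta^2\ge1$, the first term is at least of order $1/D$, the rate for a single snapshot. The benefit of sharing information therefore ends at $\delta\asymp N^{-1/2}$, whereas for the exact objective it lasts until $\delta\asymp D^{-1/2}$.

### 2.4 Lower Bound for Every Transition Variance

One might attribute this loss to a poorly learned $\tau$ and try to tune $\tau$ differently. Let $p_\tau$ be the prior with all $\tau_{it}$ equal to a given $\tau>0$, and let $F_\tau$ be the corresponding objective.

**Theorem 4 (Lower bound under arbitrary tuning).** *Let*

$$\epsilon_2^2=\min\left[\frac{\log\{1+(N^2\delta^4/D)^{1/5}\}}{D},\ 1\right].$$

*Suppose that $\rho\to0$, $\delta T\ge1$, $r=o(\epsilon_2^2)$, and $\epsilon_2^2\ge n^{-1+\zeta}$ for a fixed $\zeta>0$. There is $\mathcal X^*\in\Theta(\delta)$ such that, with probability tending to one, simultaneously for all $\tau>0$, every solution for $F_\tau$ satisfies*

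$$\mathcal L(\hat m)\gtrsim\epsilon_2^2 .$$

*The same bound holds under any prior on a common $\tau\in(0,\infty)$, even one that depends on $n,T,\rho$ and $\delta$.*

Since the bound is simultaneous in $\tau$, it covers cross-validation and oracle tuning. When $N\delta^2\le1$ we have $\epsilon_2^2\asymp(\epsilon_1^2)^{6/5}$. When $N^2\delta^4\ge D$, no tuning improves on the single-snapshot rate $\min(1/D,1)$.

This second obstruction comes from the inner product in (1). By (3), the variance $v_e$ grows with the fitted positions, so the excess curvature penalizes the positions themselves. The proof shows that setting all means to zero is cheaper than any accurate fit. Related pruning of components is known in variational matrix factorization (Nakajima et al., 2013).

## 3. Structured Mean-field with Pooled Snapshots

The cost of confinement can be reduced by letting the walk move less often. Consider the following prior.

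- **(P3)** Draw $k$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ and, independently, $\tau^2$ from a Gamma distribution. Set $\tau_{it}=\tau$ if $k$ divides $t-1$, and $\tau_{it}=0$ otherwise.

Given $k$, positions are constant on blocks of $k$ snapshots, and the data reduce to binomial counts. The tangent bound remains quadratic, so the message-passing updates of Zhao et al. (2024) apply to a chain of length $\lceil T/k\rceil$. The laws of $\mathcal X$ for different $k$ are mutually singular. Minimizing $F$ therefore amounts to fitting each $k$ and keeping the best objective value. The chains have total length $O(T)$.

**Theorem 5 (Pooling and its optimality).** *Let $\epsilon_3^2=\min\{(\lambda\delta/D)^{2/3},1\}$.*

*(a) Under (P3), every solution satisfies $\sup_{\Theta(\delta)}\mathbf E\mathcal L_1(\hat m)\lesssim\epsilon_3^2+r$.*

*(b) Suppose that $\rho\to0$ and $r=o(\epsilon_3^2)$. Take any prior on the array $\boldsymbol\tau$ that gives mass at least $(nT)^{-n}$ to $\boldsymbol\tau=0$, such as (P3). There is $\mathcal X^*\in\Theta(\delta)$ such that, with probability tending to one, every solution satisfies $\mathcal L_1(\hat m)\gtrsim\epsilon_3^2$.*

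The pooled procedure does not use $\delta$ or $\rho$. Part (b) allows the variances to depend arbitrarily on node and time. It asks only that the static model not be extremely unlikely under the prior.

## 4. Discussion

For sparse dynamic networks, an optimality theorem for the exact ELBO does not carry over to the conjugate objective used in computation. The tangent bound is already the sharpest quadratic bound (de Leeuw and Lange, 2009; Anceschi et al., 2024), so another quadratic bound cannot reduce the gaps $G_e$. Pooling removes the polynomial part of the loss at little computational cost.

Like the results of Zhao et al. (2024), ours concern global optimization with $\alpha<1$. They do not describe every local optimum of coordinate ascent. Theorem 4 has no matching upper bound, and for $\tau>N^{-1/4}$ its proof needs the untruncated loss $\mathcal L$. Whether the exponent $6/5$ is sharp for oracle tuning remains open.

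## Appendix A

We use the following consequence of Theorem 8 of Carbery and Wright (2001). There is a universal $c_*>0$ such that every polynomial $P$ of degree at most two in a Gaussian vector satisfies

$$\Pr\{|P|\ge c_*(EP^2)^{1/2}\}\ge3/4.\tag{A.1}$$

### A.1 Variational Bounds and Candidates

The first lemma is the usual argument for fractional posteriors (Alquier and Ridgway, 2020; Yang et al., 2020).

**Lemma 6 (Variational bounds).** *Take any prior on $\boldsymbol\tau$.*

*(a) For every nonrandom $q\in\mathcal Q$, we have $\mathbf E\mathcal L_1(\hat m)\lesssim\{1+\mathbf EF(q)\}/(nTD)$. The same holds for the exact objective.*

*(b) With probability at least $1-\exp(-n)$, all $q\in\mathcal Q$ satisfy $E_q\Lambda\le\mathrm{KL}(q\|p)+n$, and hence $F(q)\ge\min(\alpha,1-\alpha)J(q)-n$.*

*Proof.* Recall that $E_qf\le\mathrm{KL}(q\|p)+\log E_p\exp(f)$. Part (b) follows with $f=\Lambda$ from Markov's inequality, since $\mathbf EE_p\exp(\Lambda)=1$.

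For (a), take $f=\alpha\Lambda+R$, where $R(\eta)=-\log\mathbf E\exp\{\alpha\Lambda(\eta)\}$. Jensen's inequality and $G_e\ge0$ give $\mathbf EE_{\hat q}R\le\mathbf EF(\hat q)\le1+\mathbf EF(q)$. Now $R/(1-\alpha)$ is a sum of Rényi divergences, each at least a constant times the squared Hellinger distance. The square root of the logistic function is increasing, with derivative $\gtrsim\sqrt\rho$ within distance 1 of $\eta_e^*$. Hence $R(\eta)\gtrsim\rho M\mathcal L_1(\eta)$. Finally, (A.1) applied to $\eta_e-\eta_e^*$ gives $E_{\hat q}\mathcal L_1(\eta)\gtrsim\mathcal L_1(\hat m)$. ∎

Let $p_{k,\tau}$ be the prior whose array is that of (P3) with $k$ and $\tau$ given. Its walks move $T_k=\lfloor(T-1)/k\rfloor$ times, and $p_{1,\tau}=p_\tau$.

**Lemma 7 (Candidates).** *Let $s\in(0,1]$, $\tau>0$ and $k\ge1$. Let $\mu_{it}$ be nonrandom vectors of norm at most $a_0\le1$ that change only when $k$ divides $t-1$, each time by at most $\delta_0$. There is a nonrandom $q\in\mathcal Q$ with $x_{it}\sim\mathcal N(\mu_{it},sI_d)$ and $\beta\sim\mathcal N(\beta^*,1/M)$ that satisfies (a) and (b).*

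*(a) $\mathrm{KL}(q\|p_{k,\tau})\le\frac12nT_k\{d\log(1+\tau^2/s)+\delta_0^2/\tau^2\}+Cn\log(nT/s)$.*

*(b) The first two terms of (5) sum to at most $CnT\{D\mathcal L(m)+N(a_0^2s+s^2)\}+Cn$. This holds in expectation, and on an event of probability $1-O(1/n)$ that depends on $q$ only through $m$.*

*(c) Let $\tau\le2$. For any member of $\mathcal Q$, we can pass from $p_\tau$ to (P1) or (P2) by changing only $q(\boldsymbol\tau)$, at an extra divergence of at most $Cn\log(T/\tau)$. The same holds from $p_{k,\tau}$ to (P3), for $k$ in its support.*

*Proof.* (a) Let $q(\sigma_0^2)$ be the prior restricted to $[1,2]$. Along the blocks, let the coordinates of $x_{it}-\mu_{it}$ be independent stationary Gaussian autoregressions with variance $s$ and coefficient $\varphi=\{1-\tau^2/(2s)\}_+$. The intercept, $\sigma_0$ and the initial positions contribute at most $Cn\log(nT/s)$. Each move of each node contributes at most

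$$\frac{\delta_0^2}{2\tau^2}+\frac d2\left\{\frac{2s(1-\varphi)}{\tau^2}-1-\log\frac{s(1-\varphi^2)}{\tau^2}\right\}.$$

The term in braces equals $-\log\{1-\tau^2/(4s)\}$ if $\tau^2\le2s$, and is at most $\log(\tau^2/s)$ otherwise. In both cases it is at most $\log(1+\tau^2/s)$.

(b) Since $|m_e-\beta^*|\le1$, concavity gives $g(m_e^2+v_e)-g(m_e^2)\lesssim v_e/\lambda$, where $v_e\le1/M+2a_0^2s+ds^2$. The mean and variance of $-\Lambda(m)$ are both $\lesssim\rho M\mathcal L(m)$. Chebyshev's inequality gives the statement in probability.

(c) As in Zhao et al. (2024), restrict each Gamma prior to a short interval, here $[\tau^2,\tau^2(1+1/T)]$. Each restriction costs at most $C\log(T/\tau)$, and so does fixing $k$. On these intervals, the log prior density of $\mathcal X$ is at least its value at $\tau$ minus $nd/2$. ∎

**The static candidate.** Take means that are constant in time, $k=1$, $s=1/(NT)$ and $\tau^2=s/T$. Under (P1), (P2) or (P3), Lemma 7 gives

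$$F(q)\lesssim nTD\{\mathcal L(m)+r\},\tag{A.2}$$

both in expectation and with probability tending to one. Taking $k=T$ gives the same bound under the priors of Theorem 5(b). For the truth (6) and the means $\pm aw$, we have $\mathcal L(m)\le9a^2h^2$.

**Choice of the truth.** Given $b$ with $\delta/2\le b\le\min(\delta T,1)$, and $\gamma\in(0,1/6]$, set

$$\ell=\lceil b/(4\delta)\rceil,\qquad h=\gamma\ell\delta.\tag{A.3}$$

Then $\ell\le T/2$, $b/4\le\ell\delta\le3b$ and $h\le1/2$, and (6) belongs to $\Theta(\delta)$. In the proofs below, constants do not depend on $\gamma$ until it is fixed at the end.

### A.2 Proof of Proposition 1

Let $u=\max\{(D\delta^2)^{1/3},1/T\}$. The upper bound is trivial if $u>D$. Otherwise use Lemma 7(a) and (c) with $k=1$, $\mu=\mathcal X^*$, $s=u/(8D)$ and $\tau^2=u^2/D$. The divergence is $\lesssim nTu+n\log(nT)$.

Edge $e$ contributes at most $C\rho\exp(|\eta_e-\eta_e^*|)(\eta_e-\eta_e^*)^2$ to $-\mathbf E\Lambda(\eta)$. Since $1/M\lesssim s\le1/8$, we have $E_q\exp(2|\eta_e-\eta_e^*|)\lesssim1$ and $E_q(\eta_e-\eta_e^*)^4\lesssim s^2$. By Cauchy–Schwarz, $-\mathbf EE_q\Lambda\lesssim nTu$. Lemma 6(a) gives the upper bound.

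For the lower bound, $\epsilon_0^2\ge1/(DT)$ implies $\epsilon_0\le\delta T$, and $D\delta^2\le1$ implies $\epsilon_0\ge\delta$. Use (A.3) with $b=\epsilon_0$ and $\gamma=1/6$. Fix half of the nodes at $w$. On each of the $\lfloor T/(2\ell)\rfloor$ consecutive blocks of length $2\ell$, let each other node follow either $0$ or $(h/\ell)\,\mathrm{dist}(t,2\ell\mathbb Z)w$, and let it be $0$ afterwards.

Switching one choice changes $O(n\ell)$ log-odds by at most $h$, so the divergence between the two laws is $\lesssim D\ell h^2\lesssim1$. The switch changes $\gtrsim n\ell$ log-odds involving the fixed nodes by $\gtrsim h$, and these sets of edges are disjoint for different choices. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighboring laws have bounded divergence, any procedure misses a constant fraction of the choices in worst-case expectation. The risk is therefore $\gtrsim h^2\asymp\epsilon_0^2$. ∎

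### A.3 Proof of Lemma 2

The proof uses Lemmas 8–10 of Section A.7. Let $p_i$ be the law (2) of trajectory $i$ given the scales. Then $\mathrm{KL}(q\|p)\ge E_q\sum_i\mathrm{KL}(q_i\|p_i)$. It suffices to bound $\sum_eG_e+\sum_i\mathrm{KL}(q_i\|p_i)$ at each value of the scales for which it is finite.

Apply Lemma 9 to node $i$ twice, with lag $\ell$ and with a lag $k=k_i\le T/2$ chosen below. Let $s_{it}$ be the smallest eigenvalue of $\Sigma_{it}$. Each pair $(i,t)$ occurs in fewer than $n$ of the triples in the set $\mathcal W$ of Lemma 10. Hence

$$\sum_eG_e+\sum_i\mathrm{KL}(q_i\|p_i)\gtrsim\frac1n\sum_{e\in\mathcal W}\left\{nG_e+\frac{h^2}{\ell V_{it}^{(\ell)}}+\frac1k\Psi\Big(\frac{s_{it}}{V_{it}^{(k)}}\Big)\right\}.$$

Here $V_{it}^{(\ell)}>0$, because $\mu_{it}\ne\mu_{i(t-\ell)}$. For $e\in\mathcal W$, equation (3) gives $v_e\ge a^2s_{it}/4$. By Lemma 8,

$$nG_e\gtrsim\log(1+Na^2s_{it})\ge k^{-1}\log(1+kNa^2s_{it}).$$

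For all $B\ge0$ and $y>0$, we have $\log(1+By)+\Psi(y)\gtrsim\log(1+B)$. This is clear for $y\ge1/2$. For $y<1/2$ it follows from $\Psi(y)\ge\frac18\log(1/y)$. Each summand is therefore at least a constant times

$$\frac{h^2}{\ell V_{it}^{(\ell)}}+\frac1k\log\big(1+kNa^2V_{it}^{(k)}\big).\tag{A.4}$$

Since $|\mathcal W|\gtrsim M$, it remains to bound (A.4).

For (a), take $k=\ell$ and write $V=V_{it}^{(\ell)}$. Then (A.4) is at least

$$\ell^{-1}\log\{(1+h^2/V)(1+\ell Na^2V)\}\ge\ell^{-1}\log(1+N\ell a^2h^2).$$

For (b), we have $V_{it}^{(k)}=k\tau_i^2$. With $z=\tau_ia\sqrt N$, the second term of (A.4) is $k^{-1}\log(1+k^2z^2)$. If $\lceil1/z\rceil\le T/2$, take $k=\lceil1/z\rceil$, which makes this term $\gtrsim\log(1+z)$. Otherwise $\log(1+z)\le4/T$, and we take $k=1$. In both cases (A.4) is at least $c\,\omega(\tau_i)-C/T$.

Finally, $\omega=u^3/z^2+\log(1+z)$ with $u=(Na^2h^2/\ell^2)^{1/3}$. If $z\ge u$, the second term is at least $\log(1+u)$. If $z<u$, the first term is at least $u$. ∎

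### A.4 Proof of Theorem 3

Let $\kappa=\log\{1+(N\delta^2)^{1/3}\}$.

**Upper bound.** Put $u=\max\{(N\delta^2)^{1/3},1/T\}$ and apply Lemma 7 with $k=1$ and $\mu=\mathcal X^*$. If $u\le1$, take $s=u/N$ and $\tau^2=u^2/N$. If $u>1$, take $s=1/N$ and $\tau=\delta$. Either way,

$$\mathbf EF(q)\lesssim nT\{Ns+\log(1+\tau^2/s)+\delta^2/\tau^2\}+n\log(nT)\lesssim nT(\kappa+Dr).$$

The static candidate with $\mu_{it}=x_{i1}^*$ has $\mathcal L(m)\le4\delta^2T^2$. Lemma 6(a), applied to both candidates, and the bound $\mathcal L_1\le1$ give the result.

**Lower bound.** Since $N\ge D$ and $D\delta^2\le1$, we have $\kappa\ge D\delta^2\log2$, and so $\epsilon_1\ge\delta/2$. Use the truth (6) with $a=1/2$, and (A.3) with $b=\epsilon_1$. By (A.2), with probability tending to one,

$$\inf F\lesssim nT(\gamma^2\kappa+Dr).$$

By Lemmas 6(b) and 2(b) and the concavity of the logarithm, with probability tending to one every $q$ with $\mathcal L_1(m)\le c_0h^2/4$ satisfies

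$$F(q)\ge c\,nT\log\{1+(N\gamma^2\delta^2/4)^{1/3}\}-Cn\ge c'\gamma^{2/3}nT\kappa-Cn.$$

Here $1/T\le Dr=o(\kappa)$. For a small enough constant $\gamma$, no such $q$ is a solution. Hence $\mathcal L_1(\hat m)>c_0h^2/4\gtrsim\epsilon_1^2$. ∎

### A.5 Proof of Theorem 4

Let $W=(N^2\delta^4/D)^{1/5}$ and $y=D\epsilon_2^2$, so that $y\le\log(1+W)\lesssim\log n$. Since $W\ge(D\delta^4)^{1/5}\ge D\delta^4$, we have $\epsilon_2^2\ge\delta^4\log2$. We may therefore use (A.3) with $b=\epsilon_2^{1/2}$, and we take the truth (6) with $a=h$. Then

$$a^4\asymp\gamma^4\epsilon_2^2,\qquad Na^4\ge n^{\zeta/2}.$$

We show that, for a small constant $\gamma$, no $q$ with $\mathcal L(m)\le c_0a^4$ is a solution for any $\tau$. The competitor $q^0$ is the candidate of Lemma 7 with $k=1$ and $\mu=0$. Its fitted log-odds equal $\beta^*$ and have loss at most $16a^4$. The event in Lemma 7(b) is thus the same for all $\tau$. We work on its intersection with the event of Lemma 6(b) for (P1) and the event of Lemma 11.

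**Case 1: $N\tau^4\le1$.** Lemmas 6(b) and 7(c) give $E_q\Lambda\le\mathrm{KL}(q\|p_\tau)+Cn\log(T/\tau)$. By (4) and Lemma 2(b),

$$F_\tau(q)\ge c\,nT\omega(\tau)-Cn\log(T/\tau).$$

Take $s=(\tau^2/N)^{1/3}$ in $q^0$, so that $Ns^2=\tau^2/s=(N\tau^4)^{1/3}$. If $q$ were a solution, Lemma 7 would give

$$\omega(\tau)\lesssim\gamma^4y+(N\tau^4)^{1/3}+T^{-1}\log(nT/\tau).\tag{A.5}$$

We compare each term on the right with $\omega(\tau)$. Since $W\ge\exp(y)-1\ge y$, we have

$$(N\delta^2\epsilon_2)^{1/3}=W^{5/6}y^{1/6}\ge\sqrt{Wy}\ge\exp(y/2)-1,$$

where the last step uses $\tanh(y/4)\le y$. Lemma 2(b) now gives $\inf\omega\gtrsim\gamma^{4/3}y$. The first term is therefore $\lesssim\gamma^{8/3}\omega(\tau)$.

For the second term, $\tau N^{1/4}\le1$ and concavity give

$$(N\tau^4)^{1/3}\le\tau N^{1/4}\le\frac{\log(1+\tau a\sqrt N)}{\log(1+aN^{1/4})}=o\{\omega(\tau)\}.$$

For the third, $\delta T\ge1$ gives $\log(1/\tau)\le\log T+\delta^2/\tau^2\le\log T+\gamma^{-2}\omega(\tau)$. Since $Dr=o(y)$ and $T\to\infty$, the third term is also $o\{\omega(\tau)\}$. These estimates are uniform in $\tau$, so (A.5) fails when $\gamma$ is small.

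**Case 2: $N\tau^4>1$.** Here both objective values contain the term

$$H=\tfrac12nd(T-1)\log(\tau^2\sqrt N),$$

which we must track with its exact constant. Taking $s=N^{-1/2}\le\tau^2$ in $q^0$ gives

$$F_\tau(q^0)\le H+CnT(1+\gamma^4\log n)+Cn\log(nT).\tag{A.6}$$

Let $q$ have finite divergence from $p_\tau$, so that each $\Sigma_{it}$ is invertible. Apply Lemma 9 with lag 1, use $\Psi(u)\ge-\frac12(1+\log u)$, and average over pairs of nodes:

$$\mathrm{KL}(q\|p_\tau)\ge H-\frac{ndT}2-\frac1{4(n-1)}\sum_{e:\,t\ge2}\log\big(N^d\det\Sigma_{it}\det\Sigma_{jt}\big).\tag{A.7}$$

Fix $e$, drop the index $t$, and put $\theta_e=\mu_i'\mu_j$. By (3), $\mathrm{tr}\{\Sigma_i(\Sigma_j+\mu_j\mu_j')\}\le v_e$. The matrix inside the trace has nonnegative eigenvalues, so

$$\det\Sigma_i\,\det\Sigma_j\,(1+\mu_j'\Sigma_j^{-1}\mu_j)\le v_e^d .$$

By Cauchy–Schwarz and (3), $\theta_e^2\le(\mu_i'\Sigma_j\mu_i)(\mu_j'\Sigma_j^{-1}\mu_j)\le v_e\,\mu_j'\Sigma_j^{-1}\mu_j$. Therefore

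$$N^d\det\Sigma_i\det\Sigma_j\le\frac{(Nv_e)^d}{1+\theta_e^2/v_e}\le\frac{(1+Nv_e)^{d+1}}{1+N\theta_e^2}.\tag{A.8}$$

Let $\Delta_e$ and $u_e$ be as in Lemma 8. Concavity of $g$ and (A.10) give

$$\alpha(n-1)\{g(m_e^2+v_e)-g(m_e^2)\}\ge c\min(u_e,\sqrt{u_e})\ge\tfrac{d+1}4\log(1+Nv_e)-C(1+\Delta_e),$$

where the last step uses $1+Nv_e\le(1+u_e)(1+\Delta_e)$. Also $\sum_e\Delta_e\le M$, because $\mathcal L(m)\le1$. Combining these bounds with (5), (A.7) and (A.8), we obtain

$$F_\tau(q)\ge H-\alpha\Lambda(m)-CnT+\frac1{4(n-1)}\sum_{e:\,t\ge2}\log(1+N\theta_e^2).\tag{A.9}$$

By Lemma 10, the last term is at least $c\,nT\log(1+Na^4/4)\ge c'nT\log n$. By Lemma 11,

$$\Lambda(m)\le CnT\{(D\log n+\log^2n)a^4\}^{1/2}\lesssim\gamma^2nT\log n.$$

For small $\gamma$, the right side of (A.9) exceeds that of (A.6) by more than 1. The two cases together show that every solution has $\mathcal L(\hat m)>c_0a^4\gtrsim\epsilon_2^2$.

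**Arbitrary priors on $\tau$.** Given a solution $\hat q$, define $\bar\tau$ by $\bar\tau^{-2}=E_{\hat q}\tau^{-2}$. This moment is finite because $F(\hat q)$ is. With $\hat q(\tau)$ held fixed, $F$ and $F_{\bar\tau}$ differ by a constant as functions of the remaining factors. Those factors therefore form a solution for $F_{\bar\tau}$. ∎

### A.6 Proof of Theorem 5

Let $k_*=\{\lambda/(D\delta^2)\}^{1/3}\ge1$. Then

$$\epsilon_3=\min(k_*\delta,1),\qquad Dk_*^2\delta^2=\lambda/k_*,\qquad Nk_*^3\delta^2=1/\rho.$$

(a) We may assume $k_*\delta\le1$. If $k_*>T$, then $\delta^2T^2\le k_*^2\delta^2\le\lambda/(DT)\lesssim r$, and the static candidate suffices. Otherwise let $k$ be the power of two in $[k_*,2k_*)$. Apply Lemma 7 with $\mu_{it}$ equal to the true position at the start of the block containing $t$, with $\tau=\delta_0=k\delta\le2$, and with $s=1/(Nk)$. Since $\tau^2\ge1/(nT)$ and $\tau^2/s\le8/\rho$,

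$$\mathbf EF(q)\lesssim nT\left\{Dk^2\delta^2+\frac{1+\log(1+8/\rho)}k\right\}+n\log(nT)\lesssim nTD(\epsilon_3^2+r).$$

Lemma 6(a) gives the claim.

(b) The condition $r=o(\epsilon_3^2)$ forces $k_*\le T$, so $\delta\le\epsilon_3\le\delta T$. Use the truth (6) with $a=1/2$, and (A.3) with $b=\epsilon_3$. Then $u=(\ell/k_*)^3\le27$ and $N\ell a^2h^2=\gamma^2u/(4\rho)$. Since $\rho\to0$, concavity gives

$$\frac1\ell\log\Big(1+\frac{\gamma^2u}{4\rho}\Big)\ge\frac u{27\ell}\log\Big(1+\frac{\gamma^2}\rho\Big)\ge\frac{u\lambda}{54\ell}=\frac{D\ell^2\delta^2}{54}.$$

By Lemmas 2(a) and 6(b), with probability tending to one every $q$ with $\mathcal L_1(m)\le c_0h^2/4$ has $F(q)\ge c\,nTD\epsilon_3^2-Cn$. By (A.2), $\inf F\lesssim nTD(\gamma^2\epsilon_3^2+r)$ with probability tending to one. Taking $\gamma$ small completes the proof. ∎

### A.7 Auxiliary Lemmas

**Lemma 8 (Size of the tangent gap).** *For $q\in\mathcal Q$, let $\xi_e=(m_e^2+v_e)^{1/2}$, $\Delta_e=|m_e-\eta_e^*|$ and $u_e=Nv_e/(1+\Delta_e)$. Then*

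$$nv_e/(1+\xi_e)\gtrsim\min(u_e,\sqrt{u_e}).\tag{A.10}$$

*If $\log\rho\le-3$ and $\Delta_e\le1$, then $nG_e\gtrsim\log(1+Nv_e)$.*

*Proof.* Drop the index $e$. Inequality (A.10) follows from $1+\xi\le2\lambda(1+\Delta)+\sqrt v$ and $n\sqrt v\ge\sqrt u$.

Under the further assumptions, $\xi\ge|m|\ge1$. We have $G=E_q\Gamma(|\eta|)$, where $\Gamma(x)=g(\xi^2)+g'(\xi^2)(x^2-\xi^2)-g(x^2)$. The derivative

$$\Gamma'(x)=\frac{x\tanh(\xi/2)}{2\xi}-\frac{\tanh(x/2)}2$$

is convex on $[0,\infty)$ and vanishes at $0$ and $\xi$. With $z=\tanh(\xi/4)$, we have $\Gamma'(\xi/2)=-z^3/\{2(1+z^2)\}\le-c$. By convexity, $\Gamma'(x)/(x-\xi)\ge2c/\xi$ for $x\ge\xi/2$, and $\Gamma$ is nonincreasing on $[0,\xi]$. Hence $\Gamma(x)\gtrsim(x-\xi)^2/\xi$ for all $x\ge0$.

Both $\eta-\xi$ and $\eta+\xi$ have second moment at least $v$. By (A.1), $\big||\eta|-\xi\big|\ge c_*\sqrt v$ with probability at least $1/2$, so $G\gtrsim v/\xi$. Now use (A.10) and $\min(u,\sqrt u)\ge\log(1+u)$. ∎

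**Lemma 9 (Divergence from a random walk).** *Let $\Psi(y)=\frac12(y-1-\log y)$ for $y\le1$, and $\Psi(y)=0$ for $y>1$. Let $q_i$ be Gaussian and let $p_i$ be the law (2) with given scales, with $\mathrm{KL}(q_i\|p_i)<\infty$. For $1\le k<T$, put $V_{it}^{(k)}=\sum_{u=t-k+1}^t\tau_{iu}^2$. Then*

$$k\,\mathrm{KL}(q_i\|p_i)\ge\sum_{t>k}\left\{\frac{\|\mu_{it}-\mu_{i(t-k)}\|^2}{2V_{it}^{(k)}}+\mathrm{tr}\,\Psi\Big(\frac{\Sigma_{it}}{V_{it}^{(k)}}\Big)\right\},$$

*where $\mathrm{tr}\,\Psi$ sums $\Psi$ over the eigenvalues. Terms with $V_{it}^{(k)}=0$ are omitted, and for them $\mu_{it}=\mu_{i(t-k)}$.*

*Proof.* Keeping only the times in one residue class modulo $k$ cannot increase the divergence. Under $p_i$, the retained positions form a random walk with step variances $V=V_{it}^{(k)}$. Under $q_i$, the law of $x_{it}$ given the earlier retained positions is $\mathcal N(\nu,S)$, with nonrandom $S\preceq\Sigma_{it}$. If $y_1,\dots,y_d$ are the eigenvalues of $S/V$, the corresponding term in the chain rule is

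$$\frac{E_q\|\nu-x_{i(t-k)}\|^2}{2V}+\frac12\sum_{l=1}^d(y_l-1-\log y_l).$$

Apply Jensen's inequality to the first part. For the second, use $S\preceq\Sigma_{it}$ and the fact that $\Psi$ is nonincreasing. Then sum over the $k$ residue classes. If $V=0$, absolute continuity forces $x_{it}=x_{i(t-k)}$ almost surely under $q_i$. ∎

**Lemma 10 (Accurate fits must move).** *Let the truth be (6), and let $\mathcal L_1(m)\le c_0a^2h^2$ with $c_0=c_0(d)$ small enough. There is a set $\mathcal W$ of $\gtrsim M$ triples $e=(i,j,t)$ with $t>T/2$ such that*

$$|m_e-\eta_e^*|\le1,\qquad\|\mu_{jt}\|\ge a/2,\qquad\|\mu_{it}-\mu_{i(t-\ell)}\|\gtrsim h.$$

*In addition, $\gtrsim M$ triples with $t>T/2$ satisfy $|\mu_{it}'\mu_{jt}|\ge a^2/2$.*

*Proof.* Call a time $t>T/2$ *active* if $\mathrm{dist}(t,\ell\mathbb Z)\le\ell/4$. At least $T/16$ times are active. At each of them $|a_t-a_{t-\ell}|\ge h/2$, and so $|a_t^2-a_{t-\ell}^2|\ge ah$. Call a triple *bad* if $|m_e-\eta_e^*|>ah/4$. At most $16c_0M$ triples are bad.

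Draw uniformly an active time $t$, distinct nodes $i_1,\dots,i_{d+2}$ from the positive community, and distinct nodes $j_1,\dots,j_{d+2}$ from the negative one. A given triple joins two of these nodes at time $t$ or $t-\ell$ with probability at most $C/M$. For small $c_0$, with probability at least $1/2$ no such triple is bad. Fix an outcome of this kind.

For $u\in\{t-\ell,t\}$, put $y_{lu}=(\mu_{i_lu}-\mu_{j_lu})/2$. For $l\ne l'$, the intercept cancels in

$$y_{lu}'y_{l'u}=\tfrac14\big(m_{i_li_{l'}u}-m_{i_lj_{l'}u}-m_{j_li_{l'}u}+m_{j_lj_{l'}u}\big).$$

This inner product is within $ah/4$ of $a_u^2$. It therefore lies in $[3a^2/4,5a^2]$ and changes by at least $ah/2$ between the two times.

If $d+1$ of the vectors $y_{lt}$ had squared norm above $5da^2$, their Gram matrix would be strictly diagonally dominant and hence nonsingular. This is impossible in $\mathbb R^d$, so two of the vectors have norm at most $\sqrt{5d}\,a$. If $z$ is the larger of their displacements between the two times, then $ah/2\le2\sqrt{5d}\,az+z^2$. Since $h\le a$, this gives $z\gtrsim h$. Thus some sampled node $i$ moves by $\gtrsim h$.

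Since $d+2\ge3$, there are two indices $l\ne l'$ whose pairs do not contain $i$. Because $y_{lt}'y_{l't}\ge3a^2/4$, one of the four inner products of means between these pairs is at least $a^2/2$ in absolute value. One of the two nodes in that product, say $j$, has $\|\mu_{jt}\|\ge a/2$. The triple $(i,j,t)$ has all three required properties.

With probability at least $1/2$, the sample thus contains a triple of each kind. Each triple is sampled with probability at most $C/M$, so there are $\gtrsim M$ triples of each kind. ∎

**Lemma 11 (Bound on the likelihood ratio).** *With probability at least $1-1/n$, all $q\in\mathcal Q$ satisfy*

$$\Lambda(m)\le CnT\{(D\log n+\log^2n)\mathcal L(m)\}^{1/2}.$$

*Proof.* Let $Z_t$ be the centered adjacency matrix at time $t$, with zero diagonal. By concavity, $\Lambda(m)\le\sum_t\langle Z_t,B_t\rangle$. Here $B_t$ has entries $E_q\beta-\beta^*+\mu_{it}'\mu_{jt}-x_{it}^{*\prime}x_{jt}^*$ and rank at most $2d+1$.

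For a uniformly random set $S$ of nodes, $\langle Z_t,B_t\rangle$ is four times the expected inner product of the $S\times S^c$ submatrices. These submatrices contain no diagonal entries, so

$$\langle Z_t,B_t\rangle\le4\sqrt{2d+1}\,\|Z_t\|_{\mathrm{op}}\Big\{\sum_{i\ne j}(m_{ijt}-\eta_{ijt}^*)^2\Big\}^{1/2}.$$

The entries of $Z_t$ are independent, centered and bounded by 1, and their variances sum to at most $3D$ in each row and column. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\Pr(\|Z_t\|_{\mathrm{op}}\ge u)\le2n\exp\{-u^2/(6D+2u/3)\}.$$

Hence $\|Z_t\|_{\mathrm{op}}^2\le K=C(D\log n+\log^2n)$, except with probability $n^{-3}$. Since $\|Z_t\|_{\mathrm{op}}\le n$ always, Markov's inequality gives $\sum_t\|Z_t\|_{\mathrm{op}}^2\le T(K+1)$ with probability at least $1-1/n$. Cauchy–Schwarz over $t$ completes the proof. ∎
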